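# A SHORT PROOF OF THE EXISTENCE THEOREM FOR THE CENTRAL PATH IN CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Abstract. – *Consider the minimization of a closed proper convex function, differentiable on its open domain, subject to a linear matrix inequality which has linearly independent coefficients and holds strictly at some point of that domain. Graña Drummond, Iusem and Svaiter showed that four properties of such a problem are equivalent: the optimal set is nonempty and bounded, the central path exists, one central point exists, and the Wolfe dual is strictly feasible. We give a short self-contained proof without recession analysis. The optimal solutions and all the central points come from one application of the Weierstrass theorem. When these properties hold, the same inequalities give a primal-dual bound on the path.*

Keywords: Central path, convex semidefinite programming, logarithmic barrier, linear growth, Wolfe duality.

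## 1. INTRODUCTION

Barrier methods, developed systematically by Fiacco and McCormick [4], replace a constrained problem by a family of unconstrained ones whose minimizers form the central path. When the feasible set is unbounded these minimizers may fail to exist. Conditions for their existence were given by Megiddo [12] for linear programming, by Kojima, Shindoh and Hara [10] for monotone semidefinite linear complementarity problems, and by Graña Drummond and Svaiter [7] for linearly constrained convex programs.

Graña Drummond, Iusem and Svaiter ([5], Th. 1) settled the case of a differentiable convex objective and a linear matrix inequality. Assuming strict feasibility and linear independence, they proved the four-way equivalence described in the abstract. Graña Drummond and Peterzil [6] later treated smooth nonlinear convex matrix constraints, and wider classes of barriers were studied in [1] and [11].

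The simplest proof of the full equivalence that we know of is the one in [5]. It shows that a recession direction of the penalized objective is also one of the original problem, and it relies on two theorems about recession cones ([13], Ths. 8.4 and 8.7). Recession theorems are also the tool in the recent existence proof of Zhang ([16], Sect. 4) for cubic objectives. For a linear objective there is a well-known direct argument, in which a strictly feasible dual point makes the penalized objective coercive (see [3], Ch. 3, or [15], Lem. 9.1). That argument starts from the dual condition and not from the optimal set.

In this note the whole theorem is organized around the continuous functions

$$e^{-f(x)}\,(\det F(x))^{\mu},\qquad \mu\ge 0,$$

on the closed feasible set, where $f$ is the objective and $F(x)\ge0$ is the constraint. Their maximizers are the optimal solutions for $\mu=0$ and the primal central points for $\mu>0$. All of them tend to zero at infinity as soon as $f$ grows at least linearly, and such growth follows in a few lines from either the primal or the dual condition.

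The ingredients are classical, and only their arrangement into a shorter proof is claimed here. Linear growth of convex functions with bounded level sets is a textbook fact ([2], Prop. 1.1.5; [14], Cor. 3.27); we prove the version we need by the usual radial argument. The dual estimate is essentially that of [5], where a linear term is also compared with the logarithm of a polynomial, along a ray. Barriers in product form go back to Huard [8] and to Iri and Imai [9].

Section 2 sets up the problem and proves the theorem. Section 3 derives the bound on the path, and Section 4 compares the proof with the original one.

## 2. THE PRIMAL-DUAL PAIR AND ITS CENTRAL PATH

Let $S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $X\bullet Z=\mathrm{Tr}(XZ)$ and associated norm $\|\cdot\|_F$. We write $X\ge0$ and $X>0$ for positive semidefinite and positive definite $X$. Given $F_0,\dots,F_n\in S^m$, put $F(x)=F_0+\sum_{i=1}^n x_iF_i$.

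Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and closed (that is, lower semicontinuous). We suppose that its effective domain $ed(f)$ is open and that $f$ is differentiable there. The primal problem is

$$\text{(NP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\mathbb R^n\mid F(x)\ge0\},$$

and Sol(NP) denotes its optimal set. The set $C$ is closed and convex. The Wolfe dual, in the variables $(x,Z)\in ed(f)\times S^m$, is

$$\text{(DNP)}\qquad \max\ f(x)-F(x)\bullet Z\quad\text{s.t.}\quad \frac{\partial f}{\partial x_i}(x)=F_i\bullet Z\ \ (1\le i\le n),\quad Z\ge0.$$

Our hypotheses are those of [5].

**Assumptions**

A.1. $F_1,\dots,F_n$ are linearly independent.

A.2. The open convex set $U:=\{x\in ed(f)\mid F(x)>0\}$ contains a point $\tilde x$.

By A.1, the formula $\|x\|:=\|F(x)-F_0\|_F$ defines a norm on $\mathbb R^n$, which we use throughout.

We need two standard inequalities. If $(\bar x,\bar Z)$ is dual feasible, the gradient inequality for $f$ at $\bar x$ reads

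$$f(x)\ \ge\ f(\bar x)+\big(F(x)-F(\bar x)\big)\bullet\bar Z\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

If $X\ge0$ and $Z>0$, then

$$X\bullet Z\ \ge\ \lambda_{\min}(Z)\,\mathrm{Tr}\,X\ \ge\ \lambda_{\min}(Z)\,\|X\|_F. \tag{2}$$

The first step in (2) holds because the positive semidefinite matrices $X$ and $Z-\lambda_{\min}(Z)I$ have a nonnegative inner product. The second compares the $\ell_1$ and $\ell_2$ norms of the eigenvalues of $X$.

For $\mu>0$, consider the system

$$\frac{\partial f}{\partial x_i}(x)=F_i\bullet Z\ \ (1\le i\le n),\qquad ZF(x)=\mu I,\qquad F(x)>0,\quad Z>0. \tag{3}$$

The *central point* $(x(\mu),Z(\mu))$ is well defined when (3) has exactly one solution. The *central path* is well defined when this happens for every $\mu>0$.

As usual, (3) is the optimality condition for $\Phi_\mu:=f-\mu\log\det F$ on $U$. Indeed, $\log\det X$ is strictly concave on $X>0$, with gradient $X^{-1}$. Both facts can be read off from $\log\det(X+tH)=\log\det X+\sum_j\log(1+t\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $X^{-1/2}HX^{-1/2}$. Hence (3) says that $x\in U$, $Z=\mu F(x)^{-1}$ and $\nabla\Phi_\mu(x)=0$. Since $F$ is injective by A.1, $\Phi_\mu$ is strictly convex. Therefore *the central point is well defined if and only if $\Phi_\mu$ attains its minimum on $U$.*

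The equivalence of Conditions 1–4 below is Theorem 1 of [5]. Condition 5 is added to link them.

THEOREM 1: *Let $f$ and $F$ be as above, and suppose that A.1 and A.2 hold. Then each of these conditions implies all the others:*

1. *Sol(NP) is nonempty and bounded;*
2. *the central point is well defined for every $\mu>0$;*
3. *the central point is well defined for at least one $\mu>0$;*
4. *(DNP) has a feasible point $(\bar x,\bar Z)$ with $\bar Z>0$;*
5. *there are $a>0$ and $b\in\mathbb R$ such that $f(x)\ge a\|x\|-b$ for all $x\in C$.*

*Proof:* The implications $2\Rightarrow3\Rightarrow4$ are immediate from (3). It remains to show that each of Conditions 1 and 4 implies Condition 5, and that Condition 5 implies Conditions 1 and 2.

$1\Rightarrow5$. Fix $x^*\in$ Sol(NP). The value $f^*:=f(x^*)$ is finite by A.2. Choose $r>0$ so large that the compact set $S:=\{y\in C\mid\|y-x^*\|=r\}$ contains no optimal solution. By lower semicontinuity there is $a>0$ with $f\ge f^*+ar$ on $S$ (any $a$ will do if $S$ is empty). If $x\in C$ and $d:=\|x-x^*\|\ge r$, then $y:=x^*+\frac rd(x-x^*)$ lies in $S$, and convexity gives

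$$f(x)-f^*\ \ge\ \frac dr\,\big(f(y)-f^*\big)\ \ge\ ad.$$

At the other points of $C$ we have $f(x)\ge f^*$. So $f(x)\ge f^*+a(\|x-x^*\|-r)$ on all of $C$, which gives Condition 5.

$4\Rightarrow5$. Put $a:=\lambda_{\min}(\bar Z)>0$ and $K:=f(\bar x)-F(\bar x)\bullet\bar Z$. By (1) and (2), every $x\in C$ satisfies

$$f(x)\ \ge\ K+a\|F(x)\|_F\ \ge\ K+a\|x\|-a\|F_0\|_F.$$

$5\Rightarrow1$ and $2$. For $\mu\ge0$ and $x\in C$ let

$$g_\mu(x):=e^{-f(x)}\,(\det F(x))^\mu,$$

with $e^{-\infty}=0$ and $0^0=1$. This function is continuous, because $f$ is continuous on the open set $ed(f)$ and, being lower semicontinuous, tends to $+\infty$ at every other point. It is positive at $\tilde x$. It tends to $0$ as $\|x\|\to\infty$ in $C$, because $e^{-f(x)}\le e^{\,b-a\|x\|}$ and $\det F$ is a polynomial. Thus $\{x\in C\mid g_\mu(x)\ge g_\mu(\tilde x)\}$ is compact, and the maximizers of $g_\mu$ form a nonempty bounded set.

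For $\mu=0$ this set is Sol(NP), so Condition 1 holds. For $\mu>0$ we have $g_\mu=e^{-\Phi_\mu}$ on $U$ and $g_\mu=0$ on $C\setminus U$. A maximizer therefore lies in $U$ and minimizes $\Phi_\mu$, so Condition 2 holds. □

## 3. BOUNDEDNESS OF THE CENTRAL PATH

Proposition 4 of [5] states that the path stays bounded when $\mu$ does. Its proof there uses the monotonicity of $f$ along the path and a lemma on polar cones. With Condition 5 at hand, one estimate bounds the primal and dual parts together.

PROPOSITION 2: *Suppose that A.1, A.2 and the equivalent conditions of Theorem 1 hold. Let $a,b$ be as in Condition 5, and let $\sigma:=\lambda_{\min}(F(\tilde x))>0$. Then*

$$a\|x(\mu)\|+\sigma\|Z(\mu)\|_F\ \le\ f(\tilde x)+b+m\mu\qquad\text{for all }\mu>0.$$

*In particular, the central path has cluster points as $\mu\to0$.*

*Proof:* By (3), the central point is dual feasible and $F(x(\mu))\bullet Z(\mu)=m\mu$. Applying (1) at $x=\tilde x$, and then Condition 5 and (2), we get

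$$f(\tilde x)+m\mu\ \ge\ f(x(\mu))+F(\tilde x)\bullet Z(\mu)\ \ge\ a\|x(\mu)\|-b+\sigma\|Z(\mu)\|_F.\qquad\square$$

## 4. FINAL REMARKS

1. The proof of Theorem 1 shares with [5] the description of central points as minimizers, the implications $2\Rightarrow3\Rightarrow4$ and the dual estimate. The following parts of the original argument are no longer needed:

   a) the characterization of bounded closed convex sets by their recession cones, and the theorem that the nonempty level sets of a closed proper convex function are all bounded or all unbounded;

   b) the closedness of the extended-valued barrier function;

   c) the transfer of a recession direction from $\Phi_\mu$ to $f$, by the gradient inequality at each point of a ray;

   d) the separate argument for Condition 1, which bounds $F(x)^{1/2}$, then $F(x)$, and then $x$ on level sets.

   They are replaced by one convexity inequality along a segment and by the maximization of $g_\mu$.

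2. In the last step of the proof, the existence of maximizers uses no convexity. Of $\det F$ it uses only that this function is continuous and nonnegative on $C$, is positive at $\tilde x$ and has polynomial growth. Convexity serves to establish Condition 5 and to make the central point unique.
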